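# Order-Optimal Switchback Experiments with Unknown Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a global treatment effect can be estimated from one length-$T$ trajectory of a nonstationary Markov system with a hidden state. When the mixing time $\tau$ is known, the minimax mean squared error over all designs is $\Theta(\tau\log(eT/\tau)/T)$, so the logarithm in existing switchback guarantees is necessary. When $\tau$ is unknown, the price is polynomial: a design that allows error $b/T$ in the absence of carryover incurs error $\Omega(\min\{1,\tau^2/(bT)\})$ for $\tau\ge b$. We find the exact trade-off, including its logarithms, and attain it for all $\tau$ at once with a multiscale design. If one treatment changes the next-state distribution by at most $\delta$, a second design with no tuning parameter allows error $\tilde O(\tau(1+\delta\tau)/T)$. This is optimal up to logarithms among designs with error $\tilde O(1/T)$ in the absence of carryover.

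## 1 INTRODUCTION

To compare two policies on a single running system, such as a marketplace or a queue, an experimenter typically alternates between them at random times. Such *switchback experiments* face two difficulties. Past treatments affect present outcomes through a state that is rarely observed, which favors long runs of each treatment. The system also changes over time, which favors short runs.

Hu and Wager (2022) capture both effects with a time-inhomogeneous Markov model that mixes geometrically. Their analysis and that of Jia et al. (2023) give mean squared error (MSE) of order $\log T/T$ for a fixed mixing time $\tau$. This exceeds the known lower bound of order $1/T$. Moreover, the run length is chosen using $\tau$, which describes a hidden process and is seldom available beforehand. An estimator can be retuned after the experiment, but the design cannot. We therefore ask:

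> *What is the optimal error of an experiment on a nonstationary Markov system, and can it be attained without knowing the mixing time?*

We answer both parts. The logarithm is necessary, even for designs that react to observed outcomes. No design is close to optimal for all mixing times. Instead, the optimal error curves form a one-parameter family, which we determine up to universal constants.

### 1.1 Related Works

| Result | Who uses $\tau$ | MSE |
|---|---|---|
| Hu and Wager (2022); Jia et al. (2023) | Design and estimator | $O(\log T/T)$ for fixed $\tau$ |
| Previous lower bound (Jia et al., 2023) | Design and estimator | $\Omega(1/T)$ for fixed $\tau$ |
| Corollary 1 | Design and estimator | $\Theta(\tau\log(eT/\tau)/T)$ |
| Theorems 1(a), 2(a) | Estimator only | $\Theta(\Phi_b(\tau))$ |
| Theorems 1(b), 2(b), pre-specified designs | Neither | $\Theta(\Psi_b(\tau))$ |

*Table 1: Guarantees for nonstationary systems. Here $b/T$ is the error without carryover. The curves $\Phi_b$ and $\Psi_b$ are defined in Section 4. Both equal $\min\{1,(b+\tau^2/b)/T\}$ up to logarithms.*

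**Switchback Designs:** Bojinov et al. (2023) optimize a class of switchbacks for the Horvitz–Thompson estimator under a finite carryover order, and study misspecification of that order. Hu and Wager (2022) and Jia et al. (2023) are the closest works, and our single-scale estimator builds on their use of burn-in periods and truncated inverse-probability weights. Glynn et al. (2020) optimize sequential designs for time-homogeneous chains with observed states. To our knowledge, neither the sharp minimax rate nor the cost of an unknown mixing time was known in the nonstationary model.

**Policy Gradient Estimators:** Farias et al. (2022) and Johari et al. (2025) estimate the effect from independently randomized treatments, with a bias governed by the effect $\delta$ of one treatment on the dynamics. Their bias bounds do not vanish as $T$ grows with $\delta$ fixed. We remove this bias by changing the design.

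**Adaptation:** Logarithmic costs of adaptation are classical (Lepski, 1990; Brown and Low, 1996), and our aggregation rule is a variant of Lepski's method. Polynomial costs occur in bandit problems (Hadiji, 2019). Dorfman and Levy (2022) randomize over dyadic trajectory lengths to adapt to the mixing time in stochastic optimization.

### 1.2 Technical Novelty and Contributions

**Difference from the Stationary Setup:** In a time-homogeneous system, one can apply each treatment for half of the horizon without knowing $\tau$. In our setting, a run of length $L$ hides the other treatment's outcomes for $L$ periods, and these cannot be recovered later. Each run therefore costs order $L^2/T^2$ in MSE, even if there turns out to be no carryover.

**Technical Novelty:**

- **Stretching the memory of a hard instance:** We construct a two-state system in which order $\tau\log(1/\epsilon)$ periods carry only $O(\epsilon^2)$ information about an effect of order $\epsilon$. The decay of the hidden state is masked exactly by a random baseline.
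- **Testing every scale at the cost of one:** We transfer the weight of the periods lost to a long run to their neighbors. The resulting errors are controlled by a square function of the effect sequence, so their costs do not add up over scales.
- **Interruptible runs:** In the second design, short runs can interrupt long ones at a random intensity. We extrapolate to zero intensity, using a coefficient bound that depends on $\delta L$ rather than on $L$.

**Key Contributions:**

- We characterize the achievable error as a function of the mixing time (Theorems 1 and 2).
- We obtain the minimax rate for known mixing time (Corollary 1).
- We show that, for treatments of limited strength, the price of not knowing $\tau$ is the factor $1+\delta\tau$, up to logarithms (Theorem 3).

## 2 SETUP

An environment consists of a finite state space of arbitrary size, a law for $S_1$, and time-dependent kernels $P_t,Q_t$. In period $t\in\{1,\dots,T\}$ the experimenter chooses $W_t\in\{0,1\}$. An outcome $Y_t\sim Q_t(\cdot|S_t,W_t)$ in $[0,1]$ and a state $S_{t+1}\sim P_t(\cdot|S_t,W_t)$ are then drawn independently. Only the outcome is observed.

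**Assumption 1 (Mixing).** For all $t,s,s',w$,
$$\|P_t(\cdot|s,w)-P_t(\cdot|s',w)\|_{\rm TV}\le\rho:=e^{-1/\tau}.$$

For $\tau\ge1$, let $\mathcal M_\tau$ be the class of environments satisfying Assumption 1. For $\delta\in[0,1]$, let $\mathcal M_{\tau,\delta}$ be the subclass with $\|P_t(\cdot|s,1)-P_t(\cdot|s,0)\|_{\rm TV}\le\delta$ for all $t,s$. Thus $\mathcal M_{\tau,1}=\mathcal M_\tau$. All these classes contain the class $\mathcal M_0$ of single-state environments, which have no carryover and for which we take $\rho=0$.

Let $m_t(w)$ be the mean of $Y_t$ when every period receives treatment $w$. The target is the global treatment effect
$$\Delta=\frac1T\sum_{t=1}^Td_t,\qquad d_t=m_t(1)-m_t(0).$$
We set $Y_t=d_t=0$ for $t\notin[1,T]$.

**Definition 1.** A *design* $\mathcal D$ chooses $W_t$ from a random seed and the past treatments and outcomes. It is *pre-specified* if it uses only the seed. An *estimator* $\hat\Delta$ is a function of the seed, the treatments and the outcomes.

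**Definition 2.** For a class $\mathcal M$, let
$$\mathcal R(\mathcal D,\hat\Delta;\mathcal M)=\sup_{\mathcal M}\mathbb E(\hat\Delta-\Delta)^2,\qquad \mathcal R^*(\mathcal D;\mathcal M)=\inf_{\hat\Delta}\mathcal R(\mathcal D,\hat\Delta;\mathcal M).$$

The quantity $\mathcal R^*(\mathcal D;\mathcal M_\tau)$ is the best risk available if $\tau$ is revealed after the experiment. Throughout, $c,C$ are positive universal constants that may change between lines, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## 3 PROPOSED ALGORITHMS

Fix an integer base length $b\in[1,T]$. At level $j\ge0$, put $L_j=2^jb$ and partition the integers into *cells* $I_{j,k}=((k-1)L_j,kL_j]$, $k\in\mathbb Z$.

> **Algorithm 1: Multiscale switchback design $\mathcal D_b$**
>
> 1. Let $J=\max\{j:4^jb\le T\}$, $p_0=1$, and $p_j=2^{-j-1}$ for $j\ge1$.
> 2. For every cell of level $j\le J$, independently draw a fair coin $Z_{j,k}\in\{0,1\}$ and a mark $M_{j,k}\sim{\rm Ber}(p_j)$.
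> 3. Call $I_{j,k}$ *held* if $M_{j,k}=1$ or $M_{j,k+1}=1$.
> 4. Let $W_t$ be the coin of the highest-level held cell containing $t$.

A marked cell is used for measurement, and its predecessor serves as burn-in.

**Reweighting:** For $1\le j\le J$, define
$$\zeta_{j,k}=\frac{M_{j,k}-p_j}{1-p_j},\qquad g_{j,k}=(1-\zeta_{j,k-1})(1-\zeta_{j,k})(1-\zeta_{j,k+1})(1+3\zeta_{j,k+2}).\tag{1}$$
Let $\omega_j(t)$ be the product of $g_{i,k}$ over the cells $I_{i,k}\ni t$ with $j<i\le J$. It is constant on $I_{j,k}$, where we denote it by $\omega_{j,k}$.

**Effect Estimation:** The level-$j$ estimate is
$$\hat\Delta_j=\sum_k\xi_{j,k},\qquad \xi_{j,k}=\frac{4\,\omega_{j,k}M_{j,k}}{Tp_j}\,(Z_{j,k-1}+Z_{j,k}-1)\sum_{t\in I_{j,k}}Y_t.\tag{2}$$
Put $v_j=(j+1)4^jb/T$ and $s_j=64C_1\sqrt{v_j}$, where $C_1$ is the universal constant in Lemma 2.

> **Algorithm 2: Aggregation without the mixing time**
>
> 1. Set $x_0=\hat\Delta_0$ and $J'=\max\{j:v_j\le1\}$.
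> 2. For $j=1,\dots,J'$, let $x_j$ be the projection of $x_{j-1}$ onto $[\hat\Delta_j-s_j,\hat\Delta_j+s_j]$.
> 3. Return the projection $\tilde\Delta$ of $x_{J'}$ onto $[-1,1]$.

**Interruptible Runs:** The second design uses the cells with $b=1$. It resolves overlaps by random priorities, as in the randomized clusterings of Ugander and Yin (2023).

> **Algorithm 3: Priority design $\mathcal D_{\rm pr}$**
>
> 1. Let $K=\lceil\log_2T\rceil+1$. For $0\le j<K$, form the *windows* $O_{j,k}=I_{j,k-1}\cup I_{j,k}$.
> 2. For every window, independently draw a fair coin $Z_{j,k}$ and a priority $V_{j,k}\sim{\rm Unif}[0,1]$.
> 3. Let $W_t$ be the coin of the window with the smallest priority among the $2K$ windows containing $t$.

Its estimator, given in Appendix F, extrapolates from windows of small priority to priority zero.

## 4 MAIN RESULTS

Define
$$\Phi_b(\tau)=1\wedge\inf_{L\ge b}\Big\{\frac{L^2}{bT}+e^{-L/\tau}\Big\},\qquad \Psi_b(\tau)=1\wedge\inf_{L\ge b}\Big\{\frac{L^2}{bT}\log\frac{eL}{b}+e^{-L/\tau}\Big\}.$$

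**Theorem 1 (Risk bounds for Algorithms 1 and 2).** *For every integer $b\in[1,T]$ and every $\tau\ge1$:*

*(a) $\mathcal R^*(\mathcal D_b;\mathcal M_\tau)\le C\,\Phi_b(\tau)$.*

*(b) $\mathcal R(\mathcal D_b,\tilde\Delta;\mathcal M_0)\le Cb/T$ and $\mathcal R(\mathcal D_b,\tilde\Delta;\mathcal M_\tau)\le C\,\Psi_b(\tau)$.*

**Theorem 2 (Matching lower bounds).** *Every design $\mathcal D$ has $\mathcal R^*(\mathcal D;\mathcal M_0)\ge1/(4T)$. Moreover, for every $\tau\ge1$:*

*(a) With $b=\lceil T\,\mathcal R^*(\mathcal D;\mathcal M_0)\rceil$, we have $\mathcal R^*(\mathcal D;\mathcal M_\tau)\ge c\,\Phi_b(\tau)$.*

*(b) If $\mathcal D$ is pre-specified, $\hat\Delta$ is any estimator, and $b=\lceil T(1\wedge\mathcal R(\mathcal D,\hat\Delta;\mathcal M_0))\rceil$, then $\mathcal R(\mathcal D,\hat\Delta;\mathcal M_\tau)\ge c\,\Psi_b(\tau)$.*

Thus, for any design, there is a single $b$ for which $\mathcal D_b$ is at least as good, up to a constant, at every mixing time. Optimizing over $b$ gives the minimax rate.

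**Corollary 1 (Known mixing time).** *For $1\le\tau\le T$, with the infimum over all designs,*
$$\inf_{\mathcal D}\mathcal R^*(\mathcal D;\mathcal M_\tau)=\Theta\Big(\frac{\tau}{T}\log\frac{eT}{\tau}\Big).$$

**Corollary 2 (Unknown mixing time).** *Let $T\ge3$ and fix $C_0\ge1$. A pre-specified design and estimator with risk at most $C_0/T$ on $\mathcal M_0$ have risk*
$$\Omega\Big(\frac{\tau^2(\log T)^2\log(e\tau\log T)}{T}\Big)$$
*on $\mathcal M_\tau$ for $1\le\tau\le T^{1/3}$. Algorithms 1 and 2 with $b=1$ attain this order. For $\tau\ge\sqrt T$, every design with $\mathcal R^*(\mathcal D;\mathcal M_0)\le C_0/T$ has $\mathcal R^*(\mathcal D;\mathcal M_\tau)=\Omega(1)$. The implied constants depend only on $C_0$.*

The next result identifies when the second factor of $\tau$ can be avoided.

**Theorem 3 (Treatments of limited strength).** *For all $\tau\ge1$ and $\delta\in[0,1]$:*

*(a) $\mathcal R^*(\mathcal D_{\rm pr};\mathcal M_{\tau,\delta})\le C\,\tau(1+\delta\tau)\log^5(eT)/T$.*

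*(b) Every design $\mathcal D$, with $b=\lceil T\,\mathcal R^*(\mathcal D;\mathcal M_0)\rceil$, satisfies*
$$\mathcal R^*(\mathcal D;\mathcal M_{\tau,\delta})\ge c\min\Big\{1,\ \frac\tau T+\frac{\delta\tau^2}{bT\log(eT)}\Big\}.$$

Since $\mathcal M_0\subset\mathcal M_{1,0}$, Algorithm 3 has $b=O(\log^5(eT))$, so the two bounds agree up to logarithms. In Theorem 3 the design uses neither $\tau$ nor $\delta$, while the estimator uses both.

### 4.1 Construction and Properties of the Weights

The first three factors in (1) remove the cells that a longer run could disturb. Indeed, $1-\zeta_{i,k}=0$ when $M_{i,k}=1$, so $g_{i,k}\ne0$ implies that neither $I_{i,k-1}$ nor $I_{i,k}$ is held. Consequently,
$$\omega_{j,k}M_{j,k}\neq0\ \Longrightarrow\ W_t=Z_{j,k-1}\text{ on }I_{j,k-1}\ \text{ and }\ W_t=Z_{j,k}\text{ on }I_{j,k}.\tag{3}$$
The fourth factor moves the weight of the three removed cells to the preceding cell. The part of $g_{j,k}-1$ that is linear in the $\zeta$'s is
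$$\lambda_{j,k}=3\zeta_{j,k+2}-\zeta_{j,k-1}-\zeta_{j,k}-\zeta_{j,k+1},\tag{4}$$
whose coefficients sum to zero. To first order, level $j$ therefore introduces error only through variation of $(d_t)$ at scale $L_j$. A bounded sequence cannot vary strongly at every scale (Lemma 7), so all levels together cost only $O(b/T)$.

## 5 CONCLUSION

We found the minimax rate of switchback experiments under geometric mixing and the optimal trade-off when the mixing time is unknown. Two logarithmic questions remain. If the design reacts to outcomes and the estimator also does not know $\tau$, our bounds place the optimal risk between $\Phi_b$ and $\Psi_b$, which differ by at most a factor $\log(eT)$. We also have not determined the logarithms in Theorem 3, or whether its estimator can adapt to $\tau$ and $\delta$ jointly.

## A Proof Outline

For Algorithm 1, put
$$q_j=2+\frac j2,\qquad A_j=\frac1T\sum_{t=1}^T(\omega_j(t)-1)d_t,\qquad \bar\omega_j=\frac1T\sum_{t=1}^T\omega_j(t).$$
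Theorem 1 follows from two lemmas.

**Lemma 1.** *(a) The weights satisfy $\omega_j(t)\ge0$, $\mathbb E(\omega_j(t)-1)^2\le C2^{-j}$ and $\mathbb E\,\omega_j(t)^{q_j}\le C$.*

*(b) $\mathbb E\max_j\bar\omega_j^2\le C$ and $\mathbb E\max_jA_j^2\le Cb/T$.*

**Lemma 2.** *For $j\le J$, we can write $\hat\Delta_j-\Delta=A_j+X_j+E_j$ with*
$$|E_j|\le2\rho^{L_j}\bar\omega_j,\qquad \mathbb EX_j^2\le C4^jb/T.$$
*If $j\le J'$, then also $\|X_j\|_{q_j}\le C_1\sqrt{v_j}$.*

The lower bounds rest on the following statement.

**Lemma 3.** *There is a universal $\epsilon_0\in(0,1/100]$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $m,\ell$ be positive integers with*
$$m\mid\ell,\qquad 2\ell\le T,\qquad \delta\ell\ge1,\qquad (1-\delta)^m\le1/T,\qquad 3\epsilon e^{3\ell/\tau}\le1.$$
*Suppose that $\mathcal R(\mathcal D,\hat\Delta;\mathcal M_{\tau,\delta})\le(\epsilon/320)^2$.*

*(a) With $r=\mathcal R^*(\mathcal D;\mathcal M_0)$, we have $\epsilon^2\ge\dfrac{c\,\ell^2}{mrT^2}$.*

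*(b) If $\mathcal D$ is pre-specified and $r=\mathcal R(\mathcal D,\hat\Delta;\mathcal M_0)$, then $\epsilon^2\ge\dfrac{c\,\ell^2}{mrT^2}\log\dfrac{\epsilon^2}{r}$.*

Appendices B–D prove these lemmas, and Appendix E derives Theorems 1 and 2. Appendix F proves Theorem 3. Auxiliary results are collected in Appendix G.

## B Proof of Lemma 1

### B.1 Proof of Lemma 1(a)

For $i\ge1$ we have $p_i\le1/4$. Hence $\zeta_{i,k}\in[-1/3,1]$ has mean zero and variance $\sigma_i^2=p_i/(1-p_i)\le4p_i/3$. The four factors in (1) are independent and nonnegative, so
$$g_{i,k}\ge0,\qquad\mathbb Eg_{i,k}=1,\qquad \mathbb Eg_{i,k}^2=(1+\sigma_i^2)^3(1+9\sigma_i^2)\le e^{16p_i}.$$
The levels are independent and $\sum_{i>j}p_i\le2^{-j-1}$. Therefore $\mathbb E(\omega_j(t)-1)^2\le\exp(8\cdot2^{-j})-1\le C2^{-j}$.

Next, $g_{i,k}\le(1-p_i)^{-3}4^{M_{i,k+2}}\le e^{4p_i}4^{M_{i,k+2}}$. It follows that
$$\mathbb E\,\omega_j(t)^{q_j}\le\exp\big((4q_j+4^{q_j})2^{-j-1}\big)\le e^{12}.\qquad\square$$

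### B.2 Proof of Lemma 1(b)

As $j$ decreases from $J$ to $0$, both $\bar\omega_j$ and $A_j$ are martingales with respect to the marks at levels above $j$. By Doob's inequality and part (a), $\mathbb E\max_j\bar\omega_j^2\le4\mathbb E\bar\omega_0^2\le C$. Since $A_J=0$, it remains to bound $\sum_{j\ge1}\mathbb E(A_{j-1}-A_j)^2$.

Fix $j\ge1$. Let $\bar d_{j,k}$ be the average of $d_t$ over $I_{j,k}$, and put $f_k=\omega_{j,k}\bar d_{j,k}$. Then
$$A_{j-1}-A_j=\frac{L_j}T\sum_kf_k(g_{j,k}-1),$$
and $(f_k)$ is independent of the level-$j$ marks. Write $g_{j,k}-1=\lambda_{j,k}+\gamma_k$, with $\lambda_{j,k}$ as in (4).

The remainder $\gamma_k$ is a fixed linear combination of products of at least two distinct $\zeta$'s. It has mean zero and second moment at most $Cp_j^2$. Also, $\gamma_k$ and $\gamma_{k'}$ are independent when $|k-k'|>3$. For the linear part,
$$\sum_kf_k\lambda_{j,k}=\sum_k\zeta_{j,k}\,(3f_{k-2}-f_{k-1}-f_k-f_{k+1}).$$
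Together, these facts give
$$\mathbb E\Big(\sum_kf_k(g_{j,k}-1)\Big)^2\le Cp_j\,\mathbb E\sum_k(f_{k+1}-f_k)^2+Cp_j^2\,\mathbb E\sum_kf_k^2.$$

Substitute $f_k=\bar d_{j,k}+(\omega_{j,k}-1)\bar d_{j,k}$ and apply part (a). Since $p_jL_j=b/2$ and $L_j\sum_k\bar d_{j,k}^2\le\sum_td_t^2\le T$, we obtain
$$\mathbb E(A_{j-1}-A_j)^2\le\frac{Cb}{T^2}\Big(L_j\sum_k(\bar d_{j,k+1}-\bar d_{j,k})^2+2^{-j}T\Big).$$
By Lemma 7, the sum over $j$ is at most $Cb/T$. $\square$

## C Proof of Lemma 2

Fix $j$ and a parity of $k$. Let $\mathcal F_k$ be generated by:

- all marks and coins of the other levels;
- all level-$j$ marks of the opposite parity;
- the level-$j$ marks and coins of index at most $k$;
- the outcomes up to time $kL_j$ and the states up to time $kL_j+1$.

Then $\xi_{j,k}$ is $\mathcal F_k$-measurable. Treatments up to time $(k-2)L_j$ involve only level-$j$ marks of index at most $k-1$ and level-$j$ coins of index at most $k-2$. Hence $(M_{j,k},Z_{j,k-1},Z_{j,k})$ is independent of $\mathcal F_{k-2}$.

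Condition on $\mathcal F_{k-2}$ with $\omega_{j,k}\ne0$, on $M_{j,k}=1$, and on $Z_{j,k-1}=Z_{j,k}=w$. By (3), both cells receive treatment $w$. For $t\in I_{j,k}\cap[1,T]$, Lemma 5 shows that the conditional mean of $Y_t$ is within $\rho^{L_j}$ of $m_t(w)$. For $k=1$ it equals $m_t(w)$. Each of the two values of $w$ arises with probability $1/4$, so
$$\Big|\mathbb E[\xi_{j,k}|\mathcal F_{k-2}]-\frac{\omega_{j,k}}T\sum_{t\in I_{j,k}}d_t\Big|\le2\rho^{L_j}\,\frac{\omega_{j,k}\,|I_{j,k}\cap[1,T]|}T.$$
This gives the decomposition and the bound on $E_j$, with
$$X_j=\sum_k\big(\xi_{j,k}-\mathbb E[\xi_{j,k}|\mathcal F_{k-2}]\big).$$

The variable $X_j$ is a sum of two martingales, one for each parity. Put $N_j=p_jT/L_j\ge T/(2\cdot4^jb)$. Then $|\xi_{j,k}|\le4\omega_{j,k}M_{j,k}/N_j$, and at most $2T/L_j$ cells meet $[1,T]$. For $2\le q\le q_j$, Lemma 1(a) gives
$$\Big\|\sum_k\mathbb E[\xi_{j,k}^2|\mathcal F_{k-2}]\Big\|_{q/2}\le\frac C{N_j},\qquad\Big(\sum_k\mathbb E|\xi_{j,k}|^q\Big)^{1/q}\le CN_j^{1/q-1}.$$
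Centering increases the second quantity by at most a factor of two. Lemma 6 and $q^{1/q}\le2$ now yield
$$\|X_j\|_q\le C\big((q/N_j)^{1/2}+(q/N_j)^{1-1/q}\big).$$

Taking $q=2$ proves the variance bound. If $j\le J'$, then $q_j/N_j\le4v_j\le4$. The second term is then at most twice the first, which proves the last claim. $\square$

## D Proof of Lemma 3

**The instances.** Form $n=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$ consecutive blocks of length $2\ell$. Any leftover periods have outcome zero. Each block consists of a *charging phase* of $\ell$ periods followed by a *display phase* of $\ell$ periods. The charging phase is split into $m$ equal segments.

Independently for each block $i$, draw fair bits $B_{i,1},\dots,B_{i,m}$ and an integer $U_i$ with law
$$\pi=\tfrac13\big(\mathbf e_0+\mathbf e_\ell+{\rm Unif}\{1,\dots,\ell\}\big),$$
where $\mathbf e_u$ is the point mass at $u$. These variables are parameters of the environment. The state is a bit, and the outcomes in block $i$ are:

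- $Y_t=(1-W_t)B_{i,s}$ in charging segment $s$;
- $Y_t=\max\{\mathbf 1(x\le U_i),S_t\}$ at display position $x\in\{1,\dots,\ell\}$.

Under the *null*, the state is always $0$. This is an environment in $\mathcal M_0$.

Under the *alternative*, the first state of block $i$ is drawn afresh and equals $1$ with probability $\alpha(U_i)$, where
$$\alpha(0)=3\epsilon\rho^{-\ell},\qquad\alpha(u)=3\epsilon\ell(1-\rho)\rho^{-\ell-u}\quad(0<u<\ell),\qquad\alpha(\ell)=0.$$
These numbers are at most $3\epsilon e^{3\ell/\tau}\le1$, since $\ell(1-\rho)\le\ell/\tau\le e^{\ell/\tau}$. Within a block, state $0$ is absorbing. State $1$ persists with probability $\rho(1-\delta)$ after a charging period with $W_t=0$, and with probability $\rho$ after any other period. This environment lies in $\mathcal M_{\tau,\delta}$.

Let $\mathbb P_0$ and $\mathbb P_1$ denote the laws under the null and the alternative, including the random parameters.

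**The treatment effects.** Under the null, $\Delta=\Delta_B:=-\frac{\ell}{mT}\sum_{i,s}B_{i,s}$. Under the alternative, $\Delta=\Delta_B+\Delta_G$, where
$$\Delta_G=\frac{1-(1-\delta)^\ell}T\sum_iG(U_i),\qquad G(u)=\alpha(u)\sum_{x=u+1}^\ell\rho^{\ell+x-1}.$$
The definition of $\alpha$ gives $0\le G(u)\le3\epsilon\ell$. By telescoping, it also gives
$$\rho^{\ell+x-1}\sum_{u<x}\pi(u)\alpha(u)=\epsilon\qquad(1\le x\le\ell).\tag{5}$$
Thus $\mathbb EG(U_i)=\epsilon\ell$. Since $\delta\ell\ge1$, we obtain $\mathbb E\Delta_G\ge\epsilon/8$ and $0\le\Delta_G\le3\,\mathbb E\Delta_G$. A variable in $[0,3]$ with mean one is at least $1/2$ with probability at least $1/5$. Hence $\mathbb P_1(\Delta_G\ge\epsilon/16)\ge1/5$.

Let $\mathcal A=\{\hat\Delta-\Delta_B\ge\epsilon/32\}$. The assumed risk bound and Markov's inequality imply
$$\mathbb P_1(\mathcal A)\ge0.19,\qquad\mathbb P_0(\mathcal A)\le\frac{1024\,\mathcal R(\mathcal D,\hat\Delta;\mathcal M_0)}{\epsilon^2}\le0.01.\tag{6}$$

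**Few blocks can be informative.** Let $n_i$ be the number of charging periods of block $i$ with $W_t=0$, and let $N=|\{i:n_i<m/2\}|$. In each block counted by $N$, more than $m/2$ of the bits $B_{i,s}$ are never revealed.

Changing unrevealed bits changes neither the treatments nor the outcomes, even when the design reacts to outcomes. Under $\mathbb P_0$, these bits therefore remain independent and fair given the seed and all observations. The conditional variance of $\Delta$ is at least $N\ell^2/(8mT^2)$. Bayes risk is at most worst-case risk, so for either meaning of $r$ in the lemma,
$$\mathbb E_0N\le8mrT^2/\ell^2.\tag{7}$$

**Information per block.** The display outcomes of block $i$ are a run of ones followed by zeros. Let $D_i\in\{0,\dots,\ell\}$ be the length of this run. The tuple
$$\mathcal O=(\text{seed},(B_{i,s})_{i,s},D_1,\dots,D_n)$$
determines all observations and the event $\mathcal A$. Its entries preceding $D_i$ determine $n_i$.

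Given those entries, $D_i\sim\pi$ under $\mathbb P_0$. Under $\mathbb P_1$, identity (5) shows that the probability of $\{D_i\ge x\}$ is larger by exactly $\epsilon_i=\epsilon(1-\delta)^{n_i}$, for every $1\le x\le\ell$ (with $0^0=1$). The conditional law of $D_i$ is therefore
$$\pi+\epsilon_i(\mathbf e_\ell-\mathbf e_0).$$
Both $\pi(0)$ and $\pi(\ell)$ are at least $1/3$, and $\epsilon_i\le1/6$. In either direction, the $\chi^2$ divergence between these two laws is at most $9\epsilon_i^2$, and hence so is the KL divergence.

We have $\sum_i\epsilon_i^2\le\epsilon^2(N+n(1-\delta)^m)\le\epsilon^2(N+1)$. For the laws of $\mathcal O$, the chain rule gives
$${\rm KL}(\mathbb P_0\|\mathbb P_1)\le9\epsilon^2(\mathbb E_0N+1),\qquad{\rm KL}(\mathbb P_1\|\mathbb P_0)\le9\epsilon^2(\mathbb E_1N+1).\tag{8}$$

**Conclusion.** By (6) and Pinsker's inequality, both divergences exceed $0.06$. The first bound in (8), together with (7), proves (a).

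For a pre-specified design, $N$ depends only on the seed, so $\mathbb E_1N=\mathbb E_0N$. Data processing and (6) give
$${\rm KL}(\mathbb P_1\|\mathbb P_0)\ge0.19\log\frac{\epsilon^2}{1024\,r}-\log2.$$
This divergence also exceeds $0.06$, so it is at least $c\log(\epsilon^2/r)$. Here $\epsilon^2/r\ge320^2$. For sufficiently small $\epsilon_0$, the additive term $9\epsilon^2$ in (8) can be absorbed, and (7) proves (b). $\square$

## E Proof of Theorems 1 and 2

### E.1 Proof of Theorem 1

Fix $L\ge b$ and let $i$ be the least level with $L_i\ge L$. Then $L_i\le2L$, so
$$\frac{4^ib}T\le\frac{4L^2}{bT},\qquad v_i\le C\,\frac{L^2}{bT}\log\frac{eL}b.\tag{9}$$

(a) If $i\le J$, Lemmas 1 and 2 show that $\hat\Delta_i$ has risk at most $C(4^ib/T+e^{-L/\tau})$. If $i>J$, then $4^ib/T>1$, and the zero estimator satisfies this bound. The zero estimator always has risk at most one. Optimizing over $L$ proves the claim.

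(b) The risk of $\tilde\Delta$ is at most $4$, which is less than $4v_i$ when $i>J'$. Suppose that $i\le J'$. Projection onto an interval $I$ satisfies
$$|{\rm proj}_I(x)-\Delta|\le\max\{|x-\Delta|,\ {\rm dist}(\Delta,I)\}.$$
Apply this at the levels above $i$ and use $|x_i-\hat\Delta_i|\le s_i$. With maxima over $j\le J'$, we obtain
$$
\begin{aligned}
|\tilde\Delta-\Delta|&\le2s_i+\max_{j\ge i}\big(|\hat\Delta_j-\Delta|-s_j\big)_+\\
&\le2s_i+\max_j|A_j|+2\rho^{L_i}\max_j\bar\omega_j+\max_j(|X_j|-s_j)_+.
\end{aligned}
$$
Since $q_j\ge2$, Lemma 2 gives
$$\mathbb E(|X_j|-s_j)_+^2\le s_j^2\,\mathbb E|X_j/s_j|^{q_j}\le s_j^2\,64^{-q_j}=C_1^2(j+1)2^{-j}\frac bT.$$
The sum over $j$ is at most $Cb/T$. By Lemma 1(b), the risk is at most $C(v_i+\rho^{2L_i})$. The bound on $\mathcal M_\tau$ follows from (9). For $\mathcal M_0$, take $i=0$ and $\rho=0$. $\square$

### E.2 Proof of Theorem 2

Give each period two independent fair bits as its outcomes under the two treatments. This defines a random environment in $\mathcal M_0$. Exactly $T$ bits remain unobserved, so the conditional variance of $\Delta$ is $1/(4T)$. This proves the first claim.

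We prove (a) and (b) together. Let $R=\mathcal R(\mathcal D,\hat\Delta;\mathcal M_\tau)$, where $\hat\Delta$ is arbitrary in case (a). Define $r$ as in the corresponding part of Lemma 3, so that $1/(4T)\le r\le R$. Put $\epsilon=320\sqrt R$.

If $\epsilon>\epsilon_0$, then $R\ge c$ and we are done. Otherwise $r<1$, $T\ge2$, and $r\le b/T\le5r$. Set $L=2\tau\log(1/\epsilon)$, so that $e^{-L/\tau}=\epsilon^2$.

If $L\le12b$, evaluating the infima at $12b$ gives
$$\Phi_b(\tau)\le\Psi_b(\tau)\le Cb/T+\epsilon^2\le CR.$$

If $L>12b$, apply Lemma 3 with $\delta=m=1$ and $\ell=\min\{\lfloor L/12\rfloor,\lfloor T/2\rfloor\}$. Its conditions hold because $3\epsilon e^{3\ell/\tau}\le3\sqrt\epsilon\le1$. If $\ell=\lfloor T/2\rfloor$, the lemma gives $\epsilon^2\ge c/r\ge c$, and we are done. Otherwise $\ell\ge L/24$, and
$$\epsilon^2\ge c\,\frac{L^2}{bT}.$$
This proves (a).

In case (b), the same inequality gives $\epsilon^2/r\ge c(L/b)^2$. Since also $\epsilon^2/r\ge320^2$, we have $\log(\epsilon^2/r)\ge c\log(eL/b)$. Lemma 3(b) now yields $\epsilon^2\ge c\frac{L^2}{bT}\log\frac{eL}b$, which proves (b). $\square$

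### E.3 Proof of Corollaries 1 and 2

For $L\ge b$ we have $L^2/b\ge L$. For $\tau\le T$,
$$\inf_{L\ge0}\{L/T+e^{-L/\tau}\}=\frac\tau T\log\frac{eT}\tau\le1.$$
Theorem 2(a) thus gives the lower bound in Corollary 1. For the upper bound, use Theorem 1(a) with $b=L=\lceil\tau\log(eT/\tau)\rceil\le T$.

In Corollary 2 we have $b\le C_0+1$. Hence $\Phi_b$ and $\Psi_b$ are at least constant multiples of $\Phi_1$ and $\Psi_1$, with constants depending only on $C_0$.

Let $\tau\le T^{1/3}$. Taking $L=\tau\log T$ bounds $\Psi_1(\tau)$ above by the stated order. For the reverse bound, if $L\ge\frac\tau4\log T$, the first term in $\Psi_1$ has at least that order. For smaller $L$, the second term is at least $T^{-1/4}$, which also has at least that order.

Finally, let $\tau\ge\sqrt T$. Every $L$ satisfies $L^2/T\ge1$ or $e^{-L/\tau}\ge1/e$, so $\Phi_1(\tau)\ge1/e$. $\square$

## F Proof of Theorem 3

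### F.1 Proof of Theorem 3(a)

Let $j$ be least with $L:=2^j\ge\tau K$. If $j\ge K$, then $\tau K>T$ and the zero estimator suffices. Otherwise $L\le2\tau K$, $L\le2T$ and $\rho^L\le1/T$. Put
$$\eta=\frac1{8K(1+2\delta L)}.$$

We establish regularity for a finite-window surrogate of the mean outcome, a device that Ganesh et al. (2025) use for average-reward gradients. We then extrapolate the surrogate in a treatment probability, as Cortez et al. (2022) do for low-degree interference.

Fix $k$, a period $t\in I_{j,k}\cap[1,T]$, and $w\in\{0,1\}$. Let $\mu_{t,w}(q)$ be the mean of $Y_t$ in the following experiment:

- All periods before $O_{j,k}$ receive treatment $w$.
- The window $O_{j,k}$ has coin $w$ and priority $q$.
- Inside $O_{j,k}$, it competes only with the windows of lower level.

Note that $\mu_{t,w}(0)=m_t(w)$.

**Lemma 4.** *The function $\mu_{t,w}(q)=\sum_sa_sq^s$ is a polynomial with $\sum_s|a_s|(2\eta)^s\le e^2$.*

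*Proof.* By the definition of $\mathcal M_{\tau,\delta}$, each transition kernel is a mixture, with weights $1-\delta$ and $\delta$, of a kernel that ignores the treatment and another kernel. Let $H$ be the set of periods in $O_{j,k}$ that use the second component. It is independent of the design, and $|H|$ is stochastically dominated by ${\rm Bin}(2L,\delta)$.

Given $H$, the mean of $Y_t$ depends on the treatments in the window only through those in $H\cup\{t\}$. These involve $n_H\le2K(|H|+1)$ lower-level windows. Each has priority below $q$ independently with probability $q$. Given the set $F$ of such windows, the law of their coins and relative order does not depend on $q$. The mean of $Y_t$ given $H$ is therefore
$$\sum_Fq^{|F|}(1-q)^{n_H-|F|}\beta_F$$
for constants $\beta_F\in[0,1]$.

The sum of its absolute coefficients, weighted by powers of $2\eta$, is at most $(1+4\eta)^{n_H}\le e^{\theta(|H|+1)}$, where $\theta=1/(1+2\delta L)\le1$. Averaging over $H$ and using $e^\theta-1\le2\theta$ gives the bound $\exp(\theta+4\delta L\theta)\le e^2$. $\square$

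**The estimator.** Let $\phi_s$ be the orthonormal Legendre polynomials on $[0,1]$. Define $\kappa(x)=\sum_{s<K}\phi_s(0)\phi_s(x)$ on $[0,1]$, and $\kappa=0$ elsewhere. Then $\int\kappa f=f(0)$ for every polynomial $f$ of degree less than $K$. Also $\int\kappa^2=\sum_{s<K}(2s+1)=K^2$, so $\int|\kappa|\le K$. For $0<h\le\eta$, Lemma 4 gives
$$\Big|\int_0^1\kappa(x)\mu_{t,w}(hx)\,dx-m_t(w)\Big|\le e^2K2^{-K}\le\frac{CK}T.\tag{10}$$

Let $u_k$ be the smallest priority among the windows of level at least $j$, other than $O_{j,k}$, that meet $O_{j,k}$. There are at most $3K$ such windows, so $u_k$ has density at most $3K$. Put $h_k=\min\{\eta,u_k\}$ and define
$$\hat\Delta=\sum_k\xi_k,\qquad\xi_k=\mathbf 1(u_k\ge1/T)\,\frac{2(2Z_{j,k}-1)}{Th_k}\,\kappa\Big(\frac{V_{j,k}}{h_k}\Big)\sum_{t\in I_{j,k}}Y_t.$$

**Bias.** Fix a residue of $k$ modulo $3$. Let $\mathcal F_k$ be generated by the outcomes up to time $kL$, the states up to time $kL+1$, and the coins and priorities of:

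- all windows of level above $j$;
- level-$j$ windows of another residue or of index at most $k$;
- lower-level windows containing a period at most $kL$.

Then $\xi_k$ is $\mathcal F_k$-measurable and $u_k$ is $\mathcal F_{k-3}$-measurable. Lower-level windows have length at most $L$. Hence the variables of $O_{j,k}$, and of all lower-level windows that meet it, are independent of $\mathcal F_{k-3}$.

Condition on $\mathcal F_{k-3}$, on $Z_{j,k}=w$, and on $V_{j,k}=q<h_k$. The treatments in $O_{j,k}$ then have exactly the law used to define $\mu_{t,w}(q)$. Apply Lemma 5 conditionally on the whole design, and average. The conditional mean of $Y_t$ is within $\rho^L\le1/T$ of $\mu_{t,w}(q)$. By (10),
$$\Big|\sum_k\mathbb E[\xi_k|\mathcal F_{k-3}]-\Delta\Big|\le\frac{CK}T+\frac1T\sum_k|I_{j,k}\cap[1,T]|\,\mathbf 1(u_k<1/T).$$
The last term lies in $[0,1]$ and has mean at most $3K/T$. The left side therefore has second moment at most $CK^2/T$.

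**Variance.** The density bound on $u_k$ gives
$$\mathbb E\xi_k^2\le\frac{4L^2K^2}{T^2}\,\mathbb E\frac{\mathbf 1(u_k\ge1/T)}{h_k}\le\frac{4L^2K^2}{T^2}\Big(\frac1\eta+3K\log T\Big).$$
At most $3T/L$ terms are nonzero, and their centered sum is a sum of three martingales. Altogether,
$$\mathbb E(\hat\Delta-\Delta)^2\le\frac{CLK^3(K+\delta L)}T\le\frac{CK^5\tau(1+\delta\tau)}T.\qquad\square$$

### F.2 Proof of Theorem 3(b)

First consider a binary state that starts from ${\rm Ber}(\vartheta)$ and is redrawn from this law with probability $1-\rho$ at each step. Let $Y_t=W_tS_t$. This environment lies in $\mathcal M_{\tau,0}$ and has $\Delta=\vartheta$.

The observations are determined by the seed, the redraw times and the drawn bits. The expected number of bits is at most $1+T/\tau$. For $\vartheta=\frac12+\epsilon$ and $\vartheta=\frac12$, with $\epsilon^2=1/(16(1+T/\tau))$, the KL divergence is therefore at most $4\epsilon^2(1+T/\tau)=1/4$. Le Cam's two-point bound gives risk at least $c\min\{1,\tau/T\}$.

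For the second term, we may now assume $\delta>0$ and $\tau\le T/2$. Put $m=\lceil\log(eT)/\delta\rceil\le2\log(eT)/\delta$. If $\tau<m$, the second term is at most $2\tau/T$ and is already covered.

Otherwise take $\ell=m\lfloor\tau/m\rfloor\in[\tau/2,\tau]$. For an estimator with risk $R$, put $\epsilon=320\sqrt R$. If $\epsilon>\epsilon_0$, then $R\ge c$. If $\epsilon\le\epsilon_0$, all conditions of Lemma 3 hold, since $3e^3\epsilon_0\le1$. Lemma 3(a), with $r\le b/T$, gives
$$R\ge\frac{c\,\delta\tau^2}{bT\log(eT)}.\qquad\square$$

## G Auxiliary Lemmas

**Lemma 5.** *Suppose two copies of an environment have arbitrary laws of $S_s$ and receive the same fixed treatments in periods $s,\dots,t$. Their means of $Y_t$ differ by at most $\rho^{t-s}$.*

*Proof.* By Assumption 1, each transition contracts total variation distance by a factor $\rho$. The outcomes lie in $[0,1]$. $\square$

**Lemma 6** (Pinelis, 1994, Theorem 4.1). *For real martingale differences $(\xi_k)$ with filtration $(\mathcal F_k)$ and every $q\ge2$,*
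$$\Big\|\sum_k\xi_k\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum_k\mathbb E[\xi_k^2|\mathcal F_{k-1}]\Big)^{1/2}\Big\|_q+Cq\,\Big\|\max_k|\xi_k|\Big\|_q.$$

The last lemma is a standard dyadic square-function bound.

**Lemma 7.** *Let $d:\mathbb Z\to\mathbb R$ have finite support, and let $\bar d_{j,k}$ be its average over $I_{j,k}$. Then*
$$\sum_{j\ge0}L_j\sum_k(\bar d_{j,k+1}-\bar d_{j,k})^2\le C\sum_td_t^2.$$

*Proof.* All norms here are in $\ell^2(\mathbb Z)$. Let $\Pi_j$ average over level-$j$ cells, and put $h_i=\Pi_id-\Pi_{i+1}d$. These functions are orthogonal, with $\sum_i\|h_i\|^2\le\|d\|^2$. Since $\|\Pi_id\|\to0$, we have $\Pi_jd=\sum_{i\ge j}h_i$.

Let $\nabla f(t)=f(t+1)-f(t)$. The function $h_i$ is constant on cells of length $L_i$, so $\|\nabla h_i\|^2\le4\|h_i\|^2/L_i$. Therefore
$$\Big(L_j\sum_k(\bar d_{j,k+1}-\bar d_{j,k})^2\Big)^{1/2}=\sqrt{L_j}\,\|\nabla\Pi_jd\|\le2\sum_{i\ge j}2^{-(i-j)/2}\|h_i\|.$$
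Squaring, summing over $j$, and applying Young's convolution inequality proves the claim. $\square$
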